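\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\Ran}{\mathcal R}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\hd}[1]{\medskip\noindent{\bf #1}.}
\newcommand{\pf}{\noindent{\em Proof}. }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{The law of one candlestick determines\\ a jump--diffusion and its clock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Highs and lows are customarily used to sharpen estimates that closing prices
could also deliver. Outside the Brownian model, however, closing prices
observed at a fixed frequency need not determine the model at all. They can
confuse different drifts, jump rates and correlations (aliasing), and they can
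confuse jumps with random volatility. This paper shows that highs and lows
remove both ambiguities. Let a jump--diffusion in $\R^d$ have a continuous,
positive definite volatility matrix, a measurable drift and a measurable jump
kernel of any activity index below $2$. Then the joint law of its open, high,
low and close over a single time window determines the law of the whole
process. Neither reversibility nor stationarity is required. If the process
runs on an unobserved independent clock of unknown law, the same data determine
the three coefficients and the law of the time elapsed, up to the unit of time,
under a condition on the clock that the usual infinitely divisible
specifications satisfy. A strongly consistent estimator follows. Highs and lows
also identify every continuous--time Markov chain on a tick grid.

\medskip
\noindent{\bf Keywords and phrases:} open--high--low--close, aliasing,
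identification, jump--diffusion, stochastic volatility.

\noindent{\bf MSC2020:} 62M05, 60J76, 35R30, 62P05
\end{abstract}

\section{Introduction}

How much do the high and the low of a trading day add to its open and close?
For Brownian Motion the answer is a constant factor. Garman \& Klass (1980)
estimated the variance with efficiency $7.4$ relative to the squared return.
Meilijson (2008) reached $7.7322$ by working with the lengths of the body and
the two wicks of the daily candle, and found the Cram\'er--Rao ceiling to be
$8.471$. He also pointed to two ways in which prices depart from that model:
volatility varies, and increments are heavy tailed. Once these departures are
admitted, the gain is no longer a factor. There are models that no number of
closing prices can tell apart, and it will be shown that candles tell them
apart.

\hd{The model} Let $X$ be a c\`adl\`ag process in $\R^d$ such that
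$f(X_t)-\int_0^t\G f(X_s)ds$ is a local martingale for every
$f\in C_c^\infty(\R^d)$, in the right--continuous filtration
$(\mathcal F_t)$ of $X$. Here
\begin{align}
\G f(x)&=\tfrac12 a(x):\nabla^2f(x)+b(x)\cdot\nabla f(x)
+\int_{z\ne0}\Delta f(x,z)\,N(x,dz), \label{gen}\\
\Delta f(x,z)&=f(x+z)-f(x)-1_{\{|z|\le1\}}\,z\cdot\nabla f(x),\nonumber
\end{align}
and $a:\nabla^2=\sum a_{ij}\partial_i\partial_j$. The volatility matrix $a$ is
continuous, symmetric and positive definite. The drift $b$ is measurable and
locally bounded. The jump kernel $N$ is measurable and, for some $\alpha<2$,
\begin{equation}\label{index}
x\mapsto\int(|z|^\alpha\wedge1)\,N(x,dz)\quad\mbox{is locally bounded.}
\end{equation}
Jumps may thus have infinite variation and arbitrarily heavy tails. The law of
$X_0$ is assumed to have full support.

A {\em clock} is a continuous non--decreasing process $\Theta$, independent of
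$X$, with $\Theta_0=0$ and $\Theta_1>0$. The vector of log prices is
$Y_t=X_{\Theta_t}$. Calendar time is the case $\Theta_t=t$; otherwise $Y$ has
stochastic volatility and need not be Markov. The $k$th {\em candle} is
$(O_k,H_k,L_k,C_k)$, where $O_k=Y_{k-1}$, $C_k=Y_k$, and $H_k,L_k$ are the
coordinatewise supremum and infimum of $Y$ over $[k-1,k]$. The index is dropped
when $k=1$. Neither the times of the extrema nor their order is reported.

Let $\nu$ be the law of $\Theta_1$ and $\hat\nu(z)=E[e^{-z\Theta_1}]$. Call the
clock {\em regular} if $\hat\nu$ has no zeros in $\re z>0$ and
$\hat\nu(s)=O(s^{-\gamma})$ as $s\to+\infty$, for some $\gamma>0$. This holds
whenever $\Theta_1$ is infinitely divisible and has a finite negative moment.
Constants, the gamma, inverse gamma, inverse Gaussian and lognormal laws, and
the integrated square--root process all qualify.

\hd{Three things that closing prices cannot tell} The first is the
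correlation of two assets. This is the aliasing of Phillips (1973) and Hansen
\& Sargent (1983). In calendar time and without jumps, take
\[
b(x)=\begin{pmatrix}-5&\omega\\-\omega&-5\end{pmatrix}x,\qquad
a=\begin{pmatrix}10&-\omega\\-\omega&20\end{pmatrix}.
\]
For each of $\omega=0,2\pi,-2\pi$, the close given the open is normal with mean
$e^{-5}O$ and covariance $(1-e^{-10})\,\mathrm{diag}(1,2)$. The instantaneous
correlations are $0$, $-0.44$ and $0.44$.

The second is the jump kernel, even of one asset in calendar time. Let $\mu$ be
the invariant law of $dX=-X^3dt+dW$, and let $e_1,e_2$ be orthonormal
eigenfunctions of its generator, with eigenvalues $-\lambda_1,-\lambda_2<0$.
They are bounded, because $\pm\infty$ are entrance boundaries. With $k$ large,
add jumps from $x$ into $dy$ at rate
\[
\bigl[k+(\lambda_2-\lambda_1)e_2(x)e_2(y)
+\omega\bigl(e_1(x)e_2(y)-e_2(x)e_1(y)\bigr)\bigr]\mu(dy).
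\]
On the span of $e_1,e_2$ the transition operator at time $1$ is
$e^{-\lambda_1-k}$ times a rotation by $\omega$. On the orthogonal complement
it does not involve $\omega$. So $\omega=0$ and $\omega=2\pi$ give the same
closes.

The third is whether heavy tails come from jumps, as in Mandelbrot (1963), or
from random volatility, as in Clark (1973). Run Brownian Motion on a clock
whose daily increments are independent copies of $1$ plus a standard
exponential variable. Its closes are distributed as those of Brownian Motion in
calendar time with added jumps of intensity $|z|^{-1}e^{-\sqrt2|z|}dz$.

\hd{What one candle tells} Speeding up $X$ and slowing down $\Theta$ by the
same factor leaves $Y$ unchanged. The main result says that candles leave only
this ambiguity. Primes will always refer to a second model.

\begin{theorem}\label{main}
Suppose that the first candles of two models have the same law.

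{\rm(i)} There is a constant $\rho>0$ such that $a'=\rho a$.

{\rm(ii)} If at least one of the two clocks is regular, then $b'(x)=\rho b(x)$
and $N'(x,\cdot)=\rho N(x,\cdot)$ for almost every $x$, and $\rho\Theta_1'$ has
the law of $\Theta_1$.

{\rm(iii)} If, in addition, the two sequences of candles have the same law,
then so do $(\rho\Theta_k')_{k\ge1}$ and $(\Theta_k)_{k\ge1}$.
\end{theorem}

\begin{corollary}\label{alias}
In calendar time, the law of $(O,H,L,C)$ determines the law of the process $X$.
\end{corollary}

Theorem \ref{cons} below turns this into a strongly consistent estimator, based
on a single ergodic record. Section \ref{chain} proves the analogue of
Corollary \ref{alias} for Markov chains.

\hd{Comparison with earlier work} The literature on highs and lows is mostly
about precision. Examples are Saichev, Sornette \& Filimonov (2009) for
Brownian Motion, Henkel \& Rei{\ss} (2010) for parametric scalar diffusions,
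and Bollerslev, Li \& Li (2024) and Li, Nolte, Nolte \& Yu (2025) for shrinking
windows.

Nonparametric identification at a fixed frequency has relied on reversibility,
which gives the transition operator a unique self--adjoint logarithm (Hansen \&
Scheinkman (1995)). This underlies the scalar theory of Hansen, Scheinkman \&
Touzi (1998) and Gobet, Hoffmann \& Rei{\ss} (2004), from which the use of
eigenfunctions below descends. It also underlies Nickl's (2024) recovery of an
isotropic diffusivity in several dimensions. Duffie \& Glynn (2004) use Poisson
sampling times instead. Unobserved clocks have been treated for scalar
diffusions by Conley, Hansen, Luttmer \& Scheinkman (1997), and for
multivariate L\'evy processes with independent components by Belomestny (2011).
The three examples above show that no theorem on closing prices can cover the
class (\ref{gen}).

Blumenthal, Getoor \& McKean (1962) determine a Markov process, up to a time
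change, from its exit positions. Bal \& Chou (2004) reconstruct scalar
diffusions from their exit times. A candle reports neither: it only tells
whether a box was left.

\hd{Why short wicks reveal the jumps} The following is an informal account of
the main step. Take $d=1$ and an interval $(x,x^*)$. The function
$u(y)=E[f(C);\,x<L,\,H<x^*\mid O=y]$ is observable. It vanishes at $y=x$
whatever the length of the window, so its time derivative $\G u$ vanishes there
as well. If $f$ is chosen to give $u$ zero slope at $x$, this reads
\[
\tfrac12a(x)\,\frac{d^2u}{dy^2}(x+)=-\int u(x+z)\,N(x,dz).
\]
The second derivative is visible in the candles whose low lies just beneath the
open. No logarithm of a transition operator has been taken, so aliasing cannot
arise. It remains to find $a$, to show that there are enough such functions
$u$, and to dispense with the second derivative, which need not exist.

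\hd{Limits of the theorem} Ellipticity cannot simply be dropped. All flows
$dX=b(X)dt$ with $b$ positive, of period $1$ and with $\int_0^1dx/b(x)=1$ have
the same candles. The clock must be continuous, since a clock that jumps
imitates jumps. It must be independent, since every scalar diffusion without
drift is Brownian Motion on a dependent clock. Its course within a window is
invisible. Whether regularity can be removed from part (ii) is left open, and
no rates of convergence are claimed.

\section{Derivation}

The volatility matrix will be identified first, then the jump kernel, and
finally the drift and the clock. Four lemmas of a classical kind are needed.
They are stated in the next sub--section and proved in the Appendix.

\subsection{The process killed outside a box}

A {\em box} $B$ is a product of $d$ bounded open intervals. Let $\delta(x)$ be
the distance from $x$ to the complement of $B$, and let $U(x,r)$ be the open
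ball. The space $C_0(B)$ consists of the continuous functions on $\R^d$ that
vanish off $B$, with the supremum norm $\|\cdot\|$. Positive constants $c,K$
may change from line to line.

Increase $\alpha$ so that it exceeds $1$ and serves both models. Fix
$\kappa\in(\alpha,2)$ and $p>d/(2-\kappa)$, so that $W^{2,p}$ embeds compactly
in $C^{1,\kappa-1}$ on balls. Put $J=\G-\frac12a:\nabla^2$ and
\[
\D=\{u\in C_0(B)\cap W^{2,p}_{loc}(B)\ :\ \G u\in L^\infty(B)\}.
\]
Relations involving $\G u$ are understood almost everywhere in $B$. Functions
are real, except in arguments about the spectrum. A {\em face point} is a point
in the relative interior of a face of $B$ (an endpoint, if $d=1$), and $e$
denotes the inward unit normal there.

\begin{lemma}\label{max}
Let $w$ be bounded and continuous on $\R^d$, and belong to $W^{2,p}_{loc}(B)$.

{\rm(a)} If $w$ attains its maximum over $\R^d$ at $x\in B$, then
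$\mathrm{ess}\liminf_{y\to x}\G w(y)\le0$.

{\rm(b)} Let $w\ge0$ on $\R^d$, with $(1-\G)w\ge0$ and $w\not\equiv0$ on $B$.
Then $w>0$ on $B$, and at each face point $x_0$, $w(x_0+se)\ge cs$ for small
$s>0$.
\end{lemma}

\begin{lemma}\label{local}
There are $r_0\in(0,1]$ and $K$ with the following property. Let $x\in B$,
$r\le r_0$, and let $u\in\D$ satisfy $|\G u|\le r^{-2}$ on $B$ and
$|u(y)|\le(1+|y-x|/r)^\kappa$ for all $y$. Then:

{\rm(a)} $|u(x)|\le K\delta(x)/r$.

{\rm(b)} If $\delta(x)>2r$, then $u(x+r\,\cdot)$ has norm at most $K$ in
$W^{2,p}(U(0,1))$, and for $y\in U(x,r)$,
\[
|\nabla u(y)|\le K/r,\qquad |\Delta u(y,z)|\le Kr^{-\kappa}(|z|^\kappa\wedge1),
\qquad |Ju(y)|\le Kr^{-\kappa}.
\]
The constants are the same for all boxes in a given ball. They depend on the
model only through bounds, on that ball, for $a$, $a^{-1}$, the modulus of
continuity of $a$, $b$ and {\rm(\ref{index})}.
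\end{lemma}

Lemma \ref{local} permits {\em zooming in} at a point $x$. Let $r_n\to0$, and
let the rescaled boxes $(B_n-x)/r_n$ all equal a box $\Omega$, or increase to a
half--space $\Omega$. Let $u_n$ belong to the space $\D$ of $B_n$, with
$|\G u_n|\le Kr_n^{-2}$ and $|u_n(y)|\le K(1+|y-x|/r_n)^\kappa$. Apply the
lemma around each point $x+r_ny$, with radius proportional to $r_n$. It shows
that a subsequence of $u_n(x+r_n\cdot)$ converges locally uniformly on $\R^d$
to a function $v$ that vanishes off $\Omega$. On compact subsets of $\Omega$
the convergence is in $C^1$. Moreover $r_n^2Ju_n=O(r_n^{2-\kappa})$ there, so
\begin{equation}\label{zoom}
r_n^2(\G u_n)(x+r_n\cdot)\to\tfrac12a(x):\nabla^2v\quad\mbox{weakly in }L^p.
\end{equation}

\begin{lemma}\label{semi}
{\rm(a)} For $q>0$, $q-\G$ is a bijection from $\D$ to $L^\infty(B)$. Its
inverse is positive and has norm at most $1/q$. Put $R=(1-\G)^{-1}$. If
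$f_n\to f$ boundedly almost everywhere, then $Rf_n\to Rf$ uniformly.

{\rm(b)} The restriction $A$ of $\G$ to $\Dom(A)=\{u\in\D:\G u\in C_0(B)\}$
generates a strongly continuous analytic semigroup $T_t$ of positive
contractions on $C_0(B)$.

{\rm(c)} There are $\lambda_B,\eta>0$, a function $\varphi_B$ that is positive
on $B$ and has norm $1$, and a projection $\Pi$ onto its multiples, such that
\[
A\varphi_B=-\lambda_B\varphi_B,\qquad
\|T_t-e^{-\lambda_Bt}\Pi\|=O(e^{-(\lambda_B+\eta)t}),\quad t\ge0.
\]
If $B$ contains a closed ball of radius $r\le1$, then $\lambda_B\le Kr^{-2}$,
with $K$ uniform as in Lemma \ref{local}. If the closure of $B$ lies in a box
$\tilde B$, then $\lambda_B>\lambda_{\tilde B}$.
\end{lemma}

\begin{lemma}\label{link}
For $f\in C_0(B)$ and $s,t\ge0$,
\[
E\Bigl[f(X_{s+t});\ \inf_{[s,s+t]}\delta(X)>0\Bigm|\mathcal F_s\Bigr]=T_tf(X_s).
\]
\end{lemma}

Since the clock is continuous, the first candle is the candle of $X$ over
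$[0,\Theta_1]$. Hence, by Lemma \ref{link} and independence,
\begin{equation}\label{S}
E[f(C);\,H,L\in B\mid O]=Sf(O),\qquad S=S^B=\int T_t\,\nu(dt).
\end{equation}
The function $Sf$ is continuous and $O$ has full support. The hypothesis of
Theorem \ref{main} therefore gives $S=S'$ for every box.

\subsection{Small boxes determine the volatility matrix}\label{vol}

By Lemma \ref{semi}(c),
\[
S^n=\int T_t\,\nu^{*n}(dt)=\hat\nu(\lambda_B)^n\,\Pi
+O\bigl(\hat\nu(\lambda_B+\eta)^n\bigr).
\]
Since $\hat\nu$ is strictly decreasing on $(0,\infty)$, $S$ determines both
$\hat\nu(\lambda_B)$ and $\Pi$. Thus
\begin{equation}\label{ground}
\varphi_B=\varphi_B',\qquad\hat\nu(\lambda_B)=\hat\nu'(\lambda_B')
\qquad\mbox{for every box }B.
\end{equation}
In particular, $\lambda$ and $\lambda'$ order the boxes in the same way.

Fix $x$ and a box $\Omega$, and take $B=x+r\Omega$. As $r\to0$, $r^2\lambda_B$
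stays bounded. Zoom in on $\varphi_B$. Every limit point $(\Lambda,\Phi)$ of
$(r^2\lambda_B,\varphi_B(x+r\,\cdot))$ satisfies $\Phi\ge0$, $\|\Phi\|=1$ and
\begin{equation}\label{limit}
\tfrac12a(x):\nabla^2\Phi=-\Lambda\Phi\ \mbox{ in }\Omega,\qquad
\Phi=0\ \mbox{ on }\partial\Omega.
\end{equation}
By Lemma \ref{local}, $\Phi$ is Lipschitz. So $(\Lambda,\Phi)$ is the first
Dirichlet eigenpair of this constant coefficient operator, and the whole family
converges. By (\ref{ground}), the second model has the same $\Phi$, with some
eigenvalue $\Lambda'$.

The ratio $\Lambda'/\Lambda$ depends on neither $x$ nor $\Omega$. To see this,
let another pair $(\tilde x,\tilde\Omega)$ have limits
$\tilde\Lambda,\tilde\Lambda'$, and compare the boxes $x+r\Omega$ and
$\tilde x+rs\tilde\Omega$. Because order is preserved,
$\Lambda<\tilde\Lambda/s^2$ implies $\Lambda'\le\tilde\Lambda'/s^2$. Letting
$s^2\uparrow\tilde\Lambda/\Lambda$ gives
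$\Lambda'/\Lambda\le\tilde\Lambda'/\tilde\Lambda$, and symmetry gives equality.

Call this ratio $\rho$. Replace $X'_t$ by $X'_{t/\rho}$ and $\Theta'$ by
$\rho\Theta'$. This divides $\G'$ by $\rho$ and preserves the candles, so
{\em from now on $\rho=1$}.

Let $\Omega$ have $i$th side $(-1,1)$, and let its other sides grow to $\R$.
Then $\Lambda\to\pi^2a_{ii}(x)/8$. Hence $\bar a=a(x)-a'(x)$ has zero diagonal.
Subtracting the two versions of (\ref{limit}) gives $\bar a:\nabla^2\Phi=0$ in
any $\Omega$. Multiply by $e^{\xi\cdot y}$, $\xi\in\R^d$, and integrate by
parts over a slightly smaller box. Only mixed derivatives occur, so the
boundary terms involve values of $\Phi$ and none of its derivatives. They
vanish as the smaller box fills $\Omega$, leaving
\[
(\xi^T\bar a\,\xi)\int_\Omega\Phi(y)e^{\xi\cdot y}dy=0.
\]
The integral is positive, so $\bar a=0$. This proves Theorem \ref{main}(i).

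\subsection{A dense set of functions that obey both boundary conditions}

From here through sub--section \ref{drift} assume, as symmetry permits, that
$\Theta$ is regular. By (\ref{ground}), applied to the boxes $x+r\Omega$,
$\hat\nu'(Kr^{-2})\le\hat\nu(cr^{-2})$ for small $r$. So
$\hat\nu'(s)=O(s^{-\gamma})$ as well. Fix an integer $m>1/\gamma$, and let
$\Ran$ be the range of $S^m$ on $C_0(B)$.

\begin{lemma}\label{range}
$\Ran$ is dense in $C_0(B)$, is invariant under $R$, and is contained in
$\Dom(A)\cap\Dom(A')$.
\end{lemma}

\pf Invariance holds because $R$ commutes with $S$. The semigroup is analytic
and decays exponentially, so $\|AT_t\|\le K/t$ for all $t>0$. Also,
\[
\int t^{-1}\nu^{*m}(dt)=\int_0^\infty\hat\nu(s)^m\,ds<\infty.
\]
Since $A$ is closed, $S^m=\int T_t\,\nu^{*m}(dt)$ maps into $\Dom(A)$. The same
argument applies to $A'$.

For density it suffices to show that $S$ has dense range. Write
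$\hat\nu=e^{-\psi}$, where $\psi$ maps the right half--plane analytically into
itself and preserves the positive axis. By the Schwarz--Pick lemma, $\psi$ does
not increase the hyperbolic distance to that axis. That is,
$|\arg\psi(z)|\le|\arg z|$.

By Lemma \ref{semi}, there is $\beta<\pi/2$ such that the spectrum of $-A$ lies
in $\{|\arg z|<\beta,\ \re z>\lambda_B/2\}$, with $\|(z+A)^{-1}\|\le K/|z|$ on
the boundary $\Gamma$ of this region. The integral
\[
F(s)=\frac1{2\pi i}\int_\Gamma\frac{e^{-s\psi(z)}}{1+z}\,(z+A)^{-1}dz
\]
converges absolutely and is analytic in the sector $|\arg s|<\pi/2-\beta$. It
tends to $F(0)=R$ as $s\downarrow0$. Applying $T_t$ multiplies the integrand by
$e^{-tz}$, so $SF(s)=F(s+1)$. A continuous functional that annihilates the
range of $S$ therefore annihilates that of $F(s)$ for $s>1$. By analyticity it
does so for all $s>0$, and hence it annihilates $R\,C_0(B)=\Dom(A)$. This set
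is dense, so the functional is zero. \eop

Since $a=a'$, the second order terms of $\G$ and $\G'$ cancel, and
\begin{equation}\label{compat}
(J-J')u=Au-A'u\in C_0(B)\qquad\mbox{for }u\in\Ran.
\end{equation}
The content of (\ref{compat}) is that the left side tends to zero at the
boundary of $B$.

\subsection{Short wicks determine the jump kernel}

The functions in $\Ran$ have a kink at the boundary, against which jumps of
infinite variation cannot be integrated. The next lemma shows that one linear
constraint removes the kink at a given point. Its proof uses the method of
rescaling under growth control of Ros-Oton \& Serra (2016). Put $h=R1$.

\begin{lemma}\label{face}
Let $x_0$ be a face point of $B$. There is a linear functional $\ell$ on $\D$
such that
\begin{equation}\label{expand}
|u(y)-\ell(u)h(y)|\le K\,\|(1-\G)u\|_{L^\infty(B)}\,|y-x_0|^\kappa
\qquad\mbox{for all }u\in\D,\ y\in\R^d.
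\end{equation}
\end{lemma}

\pf Take $x_0=0$, and let $u$ range over the functions with $|(1-\G)u|\le1$.
These include $h$, and they satisfy $|u|\le1$, $|\G u|\le2$ and, by Lemma
\ref{local}(a), $|u(y)|\le K|y|$. By Lemma \ref{max}(b), $h(se)\ge cs$ for
$0<s\le s_0$, say. For such $s$ put
\[
\ell_s(u)=\frac{u(se)}{h(se)},\qquad
E_s(u)=\sup_{|y|\le s}|u(y)-\ell_s(u)h(y)|.
\]
Then $|\ell_s(u)|\le K$, and evaluation at $te$ gives
\begin{equation}\label{dyadic}
|\ell_t(u)-\ell_s(u)|\le KE_s(u)/s\qquad\mbox{for }s/2\le t\le s.
\end{equation}
It suffices to show that $E_s(u)\le Ks^\kappa$. Indeed, summing (\ref{dyadic})
over dyadic scales then shows that $\ell_s(u)$ has a limit $\ell(u)$, with
$|\ell_s(u)-\ell(u)|\le Ks^{\kappa-1}$, and (\ref{expand}) follows.

Suppose instead that the finite monotone function
\[
M(r)=\sup_u\ \sup_{r\le s\le s_0}s^{-\kappa}E_s(u)
\]
tends to infinity as $r\to0$. Choose $u_n$ and $r_n\ge1/n$ such that
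$\varepsilon_n=E_{r_n}(u_n)$ satisfies
$r_n^{-\kappa}\varepsilon_n\ge M(1/n)/2\ge M(r_n)/2$. Then $r_n\to0$, and
$\varepsilon_n\ge r_n^\kappa$ for large $n$. Put
\[
w_n=\bigl(u_n-\ell_{r_n}(u_n)h\bigr)/\varepsilon_n.
\]
For $r_n\le s\le s_0$, (\ref{dyadic}) gives
$|\ell_s(u_n)-\ell_{r_n}(u_n)|\le KM(r_n)s^{\kappa-1}$. Therefore
\[
\sup_{|y|\le s}|w_n(y)|\le KM(r_n)s^\kappa/\varepsilon_n\le K(s/r_n)^\kappa.
\]
The last bound holds for $s>s_0$ too, because
$|w_n|\le K/\varepsilon_n\le Kr_n^{-\kappa}$. Finally,
$r_n^2|\G w_n|\le Kr_n^{2-\kappa}\to0$.

Zooming in on $w_n$ yields a continuous function $v$ that vanishes on
$\{y\cdot e\le0\}$ and solves $a(0):\nabla^2v=0$ on $\{y\cdot e>0\}$, with
\[
|v(y)|\le K(1+|y|)^\kappa,\qquad v(e)=0,\qquad\sup_{|y|\le1}|v(y)|=1.
\]
After a linear change of variables and an odd reflection, $v$ is harmonic on
$\R^d$ and grows slower than quadratically. So it is a multiple of $y\cdot e$
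on the half--space. The last two conditions are then contradictory. \eop

Evaluating (\ref{expand}) at $x_0+se$ gives
\[
\Bigl|\ell(u)-\frac{u(x_0+se)}{h(x_0+se)}\Bigr|
\le K\,\|(1-\G)u\|_{L^\infty(B)}\,s^{\kappa-1}.
\]
Thus $\ell(h)=1$, and $\ell(g)=0$ for $g\in C_c^\infty(B)$. Together with Lemma
\ref{semi}(a), this bound also shows that $\ell(Rf_n)\to\ell(Rf)$ whenever
$f_n\to f$ boundedly almost everywhere.

Let $x_0$ be a Lebesgue point of $x\mapsto\int g(z)N(x,dz)$, and of its primed
counterpart, for every $g\in C_c(\R^d\setminus\{0\})$. By separability and
(\ref{index}), almost every point is such a point. Jumps smaller than
$\varepsilon$ contribute $O(\varepsilon^{\kappa-\alpha})$ to the integral of
$|z|^\kappa$, so the property extends to all $g\in C_c(\R^d)$ with
$g(z)=O(|z|^\kappa)$. Let $B$ be any box that has $x_0$ as a face point. The
claim is that
\begin{equation}\label{key}
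\int u(x_0+z)\,N(x_0,dz)=\int u(x_0+z)\,N'(x_0,dz)
\qquad\mbox{if }u\in\Ran,\ \ell(u)=0.
\end{equation}

For such $u$, Lemma \ref{face} gives $|u(y)|\le K|y-x_0|^\kappa$. Apply Lemma
\ref{local}(b) to $u/(Kr^\kappa)$ at the point $x_0+3re$. For $y$ in the ball
$U_r=U(x_0+3re,r)$,
\[
|\nabla u(y)|\le Kr^{\kappa-1},\qquad|\Delta u(y,z)|\le K(|z|^\kappa\wedge1).
\]
Hence $\Delta u(y,z)-u(x_0+z)$ is dominated by $K(|z|^\kappa\wedge1)$, and it
tends to zero as $r\to0$, uniformly in $z$ and $y\in U_r$. Since
$\kappa>\alpha$, (\ref{index}) yields
\[
Ju(y)=\int u(x_0+z)\,N(y,dz)+o(1)\qquad\mbox{uniformly on }U_r.
\]
By the choice of $x_0$, the average of $Ju$ over $U_r$ converges to the left
side of (\ref{key}). Likewise, the average of $J'u$ converges to the right
side. By (\ref{compat}) the two limits agree, which proves the claim.

It remains to replace $u$ by an arbitrary $g\in C_c^\infty(B)$. By Lemma
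\ref{range}, every $f\in L^\infty(B)$ is a bounded almost everywhere limit of
functions $f_n\in\Ran$, and then $Rf_n\in\Ran$. Taking $f=1$ shows that some
$v\in\Ran$ has $\ell(v)=1$. Taking $f=(1-\G)g$ gives $Rf_n\to g$ uniformly and
$\ell(Rf_n)\to0$. The functions
\[
u_n=Rf_n-\ell(Rf_n)\,v
\]
satisfy (\ref{key}) and converge to $g$. By (\ref{expand}) they are dominated
by $K(|y-x_0|^\kappa\wedge1)$. So (\ref{key}) holds with $g$ in place of $u$.

Every point other than $x_0$ lies in a box that has $x_0$ as a face point.
Therefore $N(x_0,\cdot)=N'(x_0,\cdot)$.

\subsection{The drift and the clock}\label{drift}

Now $\G-\G'=(b-b')\cdot\nabla$, and (\ref{ground}) gives
\[
(b-b')\cdot\nabla\varphi_B=(\lambda_B'-\lambda_B)\varphi_B.
\]
The gradient is continuous and vanishes where $\varphi_B$ is largest. Hence
$\lambda_B=\lambda_B'$ and $(b-b')\cdot\nabla\varphi_B=0$. Zoom in as in
sub--section \ref{vol}, at a Lebesgue point $x$ of $b-b'$. The result is
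$(b-b')(x)\cdot\nabla\Phi=0$ in $\Omega$. But $\Phi$ is positive inside
$\Omega$ and zero on its boundary, so it is not constant in any direction. Thus
$b(x)=b'(x)$.

By Lemma \ref{semi}(c), $\lambda_B$ takes uncountably many values as $B$ runs
through concentric cubes. By (\ref{ground}), the analytic functions $\hat\nu$
and $\hat\nu'$ agree at all of these values. So $\nu=\nu'$, and part (ii) is
proved.

For part (iii), let $B_1\subset\dots\subset B_n$ be concentric cubes, and put
\[
Z_k=\frac{\varphi_{B_k}(C_k)}{\varphi_{B_k}(O_k)}\ \mbox{ if }H_k,L_k\in B_k,
\qquad Z_k=0\ \mbox{ otherwise.}
\]
These are the same functions of the data in both models. Given the clock and
the earlier path of $X$, Lemma \ref{link} shows that $Z_k$ has mean
$1_{\{O_k\in B_k\}}\exp\{-\lambda_{B_k}(\Theta_k-\Theta_{k-1})\}$. The
indicator equals $1$ whenever $Z_{k-1}\ne0$. Therefore
\[
E\prod_{k=1}^nZ_k=P(O_1\in B_1)\;
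E\exp\Bigl\{-\sum_{k=1}^n\lambda_{B_k}(\Theta_k-\Theta_{k-1})\Bigr\}.
\]
Let the side of $B_k$ range over $(k,k+1)$. The joint Laplace transforms of the
increments of the two clocks then agree on a product of uncountable sets.
Analytic continuation, one variable at a time, completes the proof of Theorem
\ref{main}.

In calendar time, part (ii) forces the original constant $\rho$ to be $1$, so
$T_t=T_t'$ on every box. By Lemma \ref{link}, with $B\uparrow\R^d$, the finite
dimensional distributions of $X$ and $X'$ coincide. This proves Corollary
\ref{alias}.

\subsection{A consistent estimator}

Let $\mathcal M$ be a family of parameters $\theta=(a,b,N,\nu)$, normalized by
$a_{11}(0)=1$, each of which defines a model for every initial law. Let its
members share $\alpha$ and the local bounds listed in Lemma \ref{local}. Say
that $\theta_n\to\theta$ if $a_n\to a$ locally uniformly, $\G_nf\to\G f$ as
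distributions for every $f\in C_c^\infty$, and $\nu_n\to\nu$ weakly. Assume
that $\mathcal M$ is sequentially compact.

List the triples $(B_j,f_j,g_j)$ in which $B_j$ is a box with rational vertices
and $f_j,g_j$ belong to a fixed countable dense subset of the unit ball of
$C_0(B_j)$. Let $\hat\theta_n$ minimize over $\mathcal M$
\[
D_n(\theta)=\sum_j2^{-j}\Bigl|\frac1n\sum_{k=1}^ng_j(O_k)
\bigl[f_j(C_k)1_{\{H_k,L_k\in B_j\}}-S_\theta^{B_j}f_j(O_k)\bigr]\Bigr|.
\]

\begin{theorem}\label{cons}
If the candles are stationary and ergodic, the clock is regular and the true
parameter $\theta_0$ lies in $\mathcal M$, then $\hat\theta_n\to\theta_0$
almost surely.
\end{theorem}

\pf First, $\theta\mapsto S^B_\theta f$ is continuous in the supremum norm. Let
$\theta_n\to\theta$ and $u_n=R_nf$. By Lemma \ref{local}, every subsequence has
a further subsequence that converges to some $u$, uniformly, locally in
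$C^{1,\kappa-1}$ and locally weakly in $W^{2,p}$. Then $J_n(u_n-u)\to0$ locally
uniformly in $B$. Mollifying $u$ shows that $J_nu\to Ju$ as distributions in
$B$. So $u=Rf$. The Trotter--Kato theorem (Engel \& Nagel (2000)) now gives
strong convergence of the semigroups, uniformly on bounded time intervals. With
$\nu_n\to\nu$, continuity follows. In particular, minimizers exist.

By the ergodic theorem, the empirical averages in $D_n$ converge almost surely,
and the empirical law of the opens converges weakly. Fix such an outcome. Then
$D_n(\hat\theta_n)\le D_n(\theta_0)\to0$, by (\ref{S}). Any limit point
$\theta$ of $\hat\theta_n$ therefore satisfies
\[
E[g_j(O)S_\theta^{B_j}f_j(O)]=E[g_j(O)f_j(C);\,H,L\in B_j]
\qquad\mbox{for all }j.
\]
These expectations determine the law of a candle. So $\theta$, started from the
true initial law, reproduces the true law of the first candle. By Theorem
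\ref{main} and the normalization, $\theta=\theta_0$. \eop

\section{Prices on a tick grid - Markov chains}\label{chain}

Quoted prices move on a grid and have no Brownian part. Closing prices fail
here too: Speakman (1967) gave two chains on three states with the same
transition matrix at time $1$. Positivity now takes the place of the boundary
condition (\ref{compat}).

\begin{theorem}
Consider a non--explosive Markov chain, in calendar time, on a subset of $\R^d$
that has finitely many points in every bounded set. The laws of $(H,L,C)$ from
all starting states determine its rate matrix.
\end{theorem}

\pf Let $Q$ and $Q'$ give the same laws. In this proof boxes are closed and may
be degenerate, and $Q_B$ is the restriction of $Q$ to the states in $B$. The
candles determine $P=e^{Q_B}=e^{Q'_B}$. Boxes of one point show that the
diagonals of $Q$ and $Q'$ agree.

Suppose that $Q\ne Q'$. Among the boxes spanned by a pair of states at which
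they differ, choose $B$ minimal under inclusion. Then $D=Q_B-Q_B'$ can be
non--zero only at entries $(w,\bar w)$, where $w$ and $\bar w$ are opposite
vertices of $B$. Write $d_w=D(w,\bar w)$. Exchanging $Q$ and $Q'$ if necessary,
take $x$ with $d_x>0$.

Both $Q_B$ and $Q_B'$ commute with $P$, so $DP=PD$. If $d_w<0$, the
$(x,\bar w)$ entry of this identity is
\[
d_x\,P(\bar x,\bar w)=P(x,w)\,d_w,
\]
which forces $P(x,w)=0$. So $w$ cannot be reached from $x$ within $B$, and
$e^{sQ_B}(x,w)=0$ for all $s\ge0$. Duhamel's formula gives
\[
0=(e^{Q_B}-e^{Q_B'})(x,\bar x)=
\int_0^1\sum_we^{sQ_B}(x,w)\,d_w\,e^{(1-s)Q_B'}(\bar w,\bar x)\,ds.
\]
No term on the right is negative, and the term $w=x$ is positive. This is a
contradiction. \eop

\section{Appendix - proofs of Lemmas \ref{max}--\ref{link}}

\hd{Proof of Lemma \ref{max}} (a) Bony's (1967) maximum principle states that
$\mathrm{ess}\liminf_{y\to x}a(y):\nabla^2w(y)\le0$ at a local maximum $x$ of a
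$W^{2,p}$ function, $p>d$. It remains to see that
$\limsup_{y\to x}Jw(y)\le0$. The drift term tends to zero with $\nabla w(y)$.
Jumps with $|z|\le\varepsilon$ contribute $O(\varepsilon^{\kappa-\alpha})$. The
others have bounded total intensity, and for them
$\Delta w(y,z)\le w(x)-w(y)+|\nabla w(y)|\to0$.

(b) For $U(x,r)\subset B$ with $r\le1$, put
$\Psi(y)=\exp\{k(1-|y-x|^2/r^2)\}-1$. By convexity of the exponential,
$\Delta\Psi(y,z)\ge-k(\Psi(y)+1)|z|^2/r^2$ for $|z|\le1$. For $|z|>1$,
$\Delta\Psi(y,z)\ge-(\Psi(y)+1)$. So on $U(x,r)$, for $k\ge1$,
\[
\G\Psi(y)\ge(\Psi(y)+1)\,r^{-2}\bigl(ck^2|y-x|^2/r^2-Kk\bigr).
\]
Fix $k$, independently of $x$ and $r$, so large that
\begin{equation}\label{hopf}
(\G-1)\Psi\ge r^{-2}\ \mbox{ for }r/2\le|y-x|<r,\qquad
\G\Psi\ge-Kr^{-2}\ \mbox{ on }U(x,r).
\end{equation}
Suppose that $w>0$ on the closure of $U(x,r/2)$, and choose $\varepsilon>0$
with $\varepsilon\Psi\le w$ there. The same inequality holds off $U(x,r)$,
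where $\Psi\le0$. A positive maximum of $\varepsilon\Psi-w$ would lie in the
open annulus, and near it $\G(\varepsilon\Psi-w)\ge\varepsilon r^{-2}$,
contrary to (a). So $w\ge\varepsilon\Psi$. Repeating this along a chain of
small balls gives $w>0$ on $B$. A ball tangent to the face at $x_0$ gives the
linear lower bound. \eop

\hd{Proof of Lemma \ref{local}} The support of $u$ lies in the given ball, so
$\|u\|\le Kr^{-\kappa}$.

(b) Let $v=u(x+r\,\cdot)$. For $|y|<2$ write $s=2-|y|$, and let
\[
M=\sup_{|y|<2}\bigl(s|\nabla v(y)|+s^\kappa[\nabla v]_{\kappa-1;U(y,s/2)}\bigr)
<\infty,
\]
where the bracket is the H\"older seminorm. Use Taylor's formula for
$|z|\le rs/2$, and the bounds on $u$ for larger $z$. This gives
\[
|\Delta u(x+ry,z)|\le K(1+M)(rs)^{-\kappa}(|z|^\kappa\wedge1),\qquad
|Ju(x+ry)|\le K(1+M)(rs)^{-\kappa}.
\]
Hence $|a(x+ry):\nabla^2v(y)|\le2+K(1+M)r^{2-\kappa}s^{-\kappa}$. For
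continuous elliptic $a$, the $W^{2,p}$ norm of a function on a ball is bounded
by the $L^p$ norms of the function and of its image under $a:\nabla^2$ on a
larger ball (Gilbarg \& Trudinger (2001), Theorem 9.11). Apply this, rescaled,
on each ball $U(y,3s/4)$, followed by the Sobolev embedding. The result is
$M\le K+K(1+M)r^{2-\kappa}$. For small $r_0$ this gives $M\le K$, and all of
(b) follows.

(a) Only the case $\delta(x)<r$ needs proof. Let $\bar x$ be a boundary point
nearest to $x$, let $e$ be the inward normal there, and let
$V=B\cap U(\bar x,r)$. Let $\zeta$ be a smooth cut--off function, equal to $1$
on $U(\bar x,2r)$ and to $0$ off $U(\bar x,3r)$. Then $|\zeta u|\le25$. On $V$,
the discarded part $(1-\zeta)u$ affects $\G u$ by at most $Kr^{-\kappa}$, so
$|\G(\zeta u)|\le Kr^{-2}$ there.

Let $g\ge0$ be a bounded function that vanishes on $(-\infty,0]$, equals
$2t-t^{3-\alpha}$ on $[0,1]$, and has two bounded continuous derivatives on
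$[\frac12,\infty)$. Treating $|s|\le t/2$ and $|s|>t/2$ separately shows that
\[
\Bigl|g(t+s)-g(t)-s\frac{dg}{dt}(t)\Bigr|\le Kt^{1-\alpha}|s|^\alpha
\qquad\mbox{for }0<t<1,\ s\in\R.
\]
Put $W(y)=g(t)$, where $t=(y-\bar x)\cdot e/r$. On $V$, if $r_0$ is small,
\[
r^2\G W\le-c\,t^{1-\alpha}+Kr^{2-\alpha}t^{1-\alpha}+Kr\le-c/2.
\]
Let $\chi(y)=\chi_0((y-\bar x)/r)$, where $\chi_0\in C_b^2$ equals $|y|^2$ on
the unit ball and is at least $1$ outside it. Then $|\G\chi|\le Kr^{-2}$. For a
large constant $K_1$, the functions $w=\pm\zeta u-25\chi-K_1W$ satisfy
$\G w\ge r^{-2}$ on $V$ and $w\le0$ off $V$. By Lemma \ref{max}(a), $w\le0$
everywhere. Evaluation at $x$ proves (a). \eop

\hd{Proof of Lemma \ref{semi}} (a) Lemma \ref{max}(a), applied at the extrema
of $u$, gives uniqueness, positivity and $q\|u\|\le\|(q-\G)u\|_{L^\infty}$. In
the absence of jumps, existence is Theorem 9.30 of Gilbarg \& Trudinger (2001).
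That theorem solves the Dirichlet problem in $W^{2,p}_{loc}$, continuously up
to the boundary, for continuous elliptic $a$ and bounded drift, on bounded
domains with the exterior cone property.

Now discard the jumps with $|z|\le\varepsilon$, and let $k$ bound the intensity
of the remaining ones on $B$. The generator becomes
$\G_\varepsilon=\G_0-k+P$, where $\G_0$ has no jumps and $\|Pu\|\le k\|u\|$.
The map $u\mapsto(q+k-\G_0)^{-1}(f+Pu)$ is a strict contraction of $C_0(B)$.
Its fixed point $u_\varepsilon$ solves $(q-\G_\varepsilon)u_\varepsilon=f$.
Lemma \ref{local} holds uniformly in $\varepsilon$. So, as $\varepsilon\to0$, a
subsequence converges uniformly, locally in $C^{1,\kappa-1}$ and locally weakly
in $W^{2,p}$. Its limit solves $(q-\G)u=f$. The same compactness shows that $R$
is a compact operator and, together with uniqueness, that $Rf_n\to Rf$.

(b) Each $g\in C_c^\infty(B)$ equals $Rf$ for a bounded $f$, and $f$ is a
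bounded almost everywhere limit of functions in $C_0(B)$. So $\Dom(A)$ is
dense, and the Hille--Yosida theorem provides $T_t$. Analyticity follows from
the estimate $|q|\,\|u\|\le K\|(q-A)u\|$ for $\re q\ge1$ (Engel \& Nagel
(2000), Section II.4). This will be proved by rescaling, in the manner of Abe
\& Giga (2013).

If the estimate fails, there are $q_n$ with $\re q_n\ge1$ and $|q_n|\to\infty$,
and complex $u_n\in\Dom(A)$, such that
\[
\|u_n\|=|u_n(x_n)|=1,\qquad\|(q_n-A)u_n\|=o(|q_n|).
\]
Assume that $x_n\to x$ and $q_n/|q_n|\to\omega$, and put $r_n=|q_n|^{-1/2}$.
Lemma \ref{local}(a) gives $\delta(x_n)\ge cr_n$. By Lemma \ref{local}(b), a
subsequence of $u_n(x_n+r_n\cdot)$ converges on a ball around $0$ to a solution
of $\frac12a(x):\nabla^2v=\omega v$ with $|v|\le|v(0)|=1$. Then
\[
\tfrac12a(x):\nabla^2|v|^2=2\,\re\omega\,|v|^2+a(x)\nabla v\cdot\nabla\bar v\ge0.
\]
By the classical strong maximum principle, $|v|$ is constant. So $\nabla v=0$,
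whence $\omega v=0$, a contradiction.

(c) An analytic semigroup with compact resolvent is compact for $t>0$. By Lemma
\ref{max}(b), $Rf>0$ on $B$ for every non--zero $f\ge0$ in $C_0(B)$. That is,
$T_t$ is irreducible. The Perron--Frobenius theorem for semigroups (Nagel
(1986), Chapters B-III and B-IV) states that a positive, irreducible, compact
semigroup on $C_0(B)$ has a real, algebraically simple, strictly dominant
eigenvalue $-\lambda_B$, with a strictly positive eigenfunction and with the
expansion asserted in (c). If $\lambda_B\le0$, then $w=1-\varphi_B$ would
contradict Lemma \ref{max}(b).

Let $B$ contain the closure of $U(x,r)$, and let $t>0$ be the least number with
$t\varphi_B\ge\Psi$. Equality holds at some $y\in U(x,r)$. There, Lemma
\ref{max}(a) gives $\lambda_B\Psi(y)\le-\mathrm{ess}\liminf\G\Psi$. By
(\ref{hopf}), $|y-x|\le r/2$. So $\Psi(y)\ge c$ and $\lambda_B\le Kr^{-2}$.

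Finally, let the closure of $B$ lie in $\tilde B$, and let $t$ be the least
number with $w=t\varphi_{\tilde B}-\varphi_B\ge0$. Then $w$ is positive near
$\partial B$ and has a zero in $B$. If $\lambda_B\le\lambda_{\tilde B}$, then
$\G w\le-\lambda_Bw\le0$ on $B$, contrary to Lemma \ref{max}(b). \eop

\hd{Proof of Lemma \ref{link}} This proof makes no assumption on the initial
law. Let $\tau_k=\inf\{t:\delta(X_t)<1/k\}$ and $\tau=\lim\tau_k$. By right
continuity, $\tau>t$ if and only if $\inf_{[0,t]}\delta(X)>0$. For
$u\in C_c^\infty$ and $q>0$,
\begin{equation}\label{dynkin}
E[u(X_0)]=E[e^{-q\tau_k}u(X_{\tau_k});\,\tau_k<\infty]
+E\int_0^{\tau_k}e^{-qt}(q-\G)u(X_t)\,dt.
\end{equation}
Extending this to $\D$ requires Krylov's estimate
\begin{equation}\label{krylov}
E\int_0^\tau e^{-qt}|F(X_t)|\,dt\le K\|F\|_{L^d}
\end{equation}
(Krylov (1980); with jumps, Lepeltier \& Marchal (1976)). Its short proof is
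recalled. Let $F$ be smooth and positive on a closed ball that contains the
$2$--neighborhood of $B$. There is a smooth convex function $v$ on this ball
with $\det\nabla^2v=F^d$ and zero boundary values (Caffarelli, Nirenberg \&
Spruck (1984)). Aleksandrov's maximum principle gives $|v|\le K\|F\|_{L^d}$, and
convexity gives the same bound for $\nabla v$ on $B$. Cut $v$ off smoothly
outside the $1$--neighborhood of $B$. On $B$, jumps with $|z|\le1$ contribute a
non--negative amount to $\G v$, and $a:\nabla^2v\ge cF$ by the
arithmetic--geometric mean inequality. So $\G v\ge cF-K\|F\|_{L^d}$ on $B$. Now
(\ref{dynkin}) gives (\ref{krylov}) for such $F$, and hence for all Borel $F$.

Let $f\in C_0(B)$ and $u=(q-A)^{-1}f$. The mollifications of $u$ converge to it
uniformly, and their images under $\G$ converge in $L^p$ on
$\{\delta\ge1/k\}$. By (\ref{krylov}), (\ref{dynkin}) holds for $u$. Since
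$\delta(X_{\tau_k})\le1/k$, letting $k\to\infty$ yields
\[
\int_0^\infty e^{-qt}E[T_tf(X_0)]\,dt=E[u(X_0)]
=\int_0^\infty e^{-qt}E[f(X_t);\,\tau>t]\,dt.
\]
Both integrands are right continuous, so they agree for every $t$. Apply this
to the process $X_{s+\cdot}$ conditioned on an event in $\mathcal F_s$, which
solves the same martingale problem. \eop

\section*{References}
\begingroup\small\parindent0pt\parskip2pt

Abe, K. \& Giga, Y. (2013). Analyticity of the Stokes semigroup in spaces of
bounded functions. {\em Acta Math.} 211.

Bal, G. \& Chou, T. (2004). On the reconstruction of diffusions from first-exit
time distributions. {\em Inverse Problems} 20.

Belomestny, D. (2011). Statistical inference for time-changed L\'evy processes
via composite characteristic function estimation. {\em Ann. Statist.} 39.

Blumenthal, R. M., Getoor, R. K. \& McKean, H. P. (1962). Markov processes with
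identical hitting distributions. {\em Illinois J. Math.} 6.

Bollerslev, T., Li, J. \& Li, Q. (2024). Optimal nonparametric range-based
volatility estimation. {\em J. Econometrics} 238, 105548.

Bony, J.-M. (1967). Principe du maximum dans les espaces de Sobolev.
{\em C. R. Acad. Sci. Paris} 265.

Caffarelli, L., Nirenberg, L. \& Spruck, J. (1984). The Dirichlet problem for
nonlinear second-order elliptic equations I. {\em Comm. Pure Appl. Math.} 37.

Clark, P. K. (1973). A subordinated stochastic process model with finite
variance for speculative prices. {\em Econometrica} 41.

Conley, T. G., Hansen, L. P., Luttmer, E. G. J. \& Scheinkman, J. A. (1997).
Short-term interest rates as subordinated diffusions. {\em Rev. Financial
Studies} 10.

Duffie, D. \& Glynn, P. (2004). Estimation of continuous-time Markov processes
sampled at random time intervals. {\em Econometrica} 72.

Engel, K.-J. \& Nagel, R. (2000). {\em One-Parameter Semigroups for Linear
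Evolution Equations}. Springer.

Garman, M. B. \& Klass, M. J. (1980). On the estimation of security price
volatilities from historical data. {\em J. Business} 53.

Gilbarg, D. \& Trudinger, N. S. (2001). {\em Elliptic Partial Differential
Equations of Second Order}. Springer.

Gobet, E., Hoffmann, M. \& Rei{\ss}, M. (2004). Nonparametric estimation of
scalar diffusions based on low frequency data. {\em Ann. Statist.} 32,
2223--2253.

Hansen, L. P. \& Sargent, T. J. (1983). The dimensionality of the aliasing
problem in models with rational spectral densities. {\em Econometrica} 51.

Hansen, L. P. \& Scheinkman, J. A. (1995). Back to the future: generating
moment implications for continuous-time Markov processes.
{\em Econometrica} 63.

Hansen, L. P., Scheinkman, J. A. \& Touzi, N. (1998). Spectral methods for
identifying scalar diffusions. {\em J. Econometrics} 86.

Henkel, H. \& Rei{\ss}, M. (2010). Small-$\Delta$-optimal range-based
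estimation for diffusions. Preprint, Humboldt-Universit\"at zu Berlin.

Krylov, N. V. (1980). {\em Controlled Diffusion Processes}. Springer.

Lepeltier, J.-P. \& Marchal, B. (1976). Probl\`eme des martingales et
\'equations diff\'erentielles stochastiques associ\'ees \`a un op\'erateur
int\'egro-diff\'erentiel. {\em Ann. Inst. H. Poincar\'e B} 12.

Li, Y., Nolte, I., Nolte, S. \& Yu, S. (2025). Realized candlestick wicks.
{\em J. Econometrics} 250, 106014.

Mandelbrot, B. (1963). The variation of certain speculative prices.
{\em J. Business} 36.

Meilijson, I. (2008). The Garman--Klass volatility estimator revisited. arXiv
preprint.

Nagel, R., ed. (1986). {\em One-parameter Semigroups of Positive Operators}.
Lecture Notes in Math. 1184, Springer.

Nickl, R. (2024). Consistent inference for diffusions from low frequency
measurements. {\em Ann. Statist.} 52; arXiv:2210.13008.

Phillips, P. C. B. (1973). The problem of identification in finite parameter
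continuous time models. {\em J. Econometrics} 1.

Ros-Oton, X. \& Serra, J. (2016). Boundary regularity for fully nonlinear
integro-differential equations. {\em Duke Math. J.} 165.

Saichev, A., Sornette, D. \& Filimonov, V. (2009). Most efficient homogeneous
volatility estimators. arXiv:0908.1677.

Speakman, J. M. O. (1967). Two Markov chains with a common skeleton.
{\em Z. Wahrsch. Verw. Gebiete} 7.

\endgroup

\end{document}
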